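# Minimal Plain NUV Priors for M-Level Quantization and Binary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binarizing NUV prior (normal with unknown variance) of Keusch and Loeliger enforces two levels with two variances. We ask how many variances are needed for more levels, or for a whole control sequence, if type-II estimation is to have no wrong local maxima for almost every target and large noise variance. We answer this for plain NUV priors: nondegenerate products of scalar Gaussian factors, each with its own unknown variance and no hyperprior, with arbitrary auxiliary variables. For any $M\ge2$ real levels, the answer is $M$, and only the one-hot prior achieves it. For binary control with horizon $K$, an injective input-output map, and a connected coupling graph, the answer is $2^K$. If the system is stable and not an all-pass, then with $\kappa\ge2$ variances per time step, the best worst-case excess cost per step is of order $1/\log\kappa$ for long horizons.

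## I. Introduction

Consider a variable in a linear Gaussian model that must take one of $M$ given values, such as the input of a switched power converter. Keusch and Loeliger [1] proposed to express such constraints by NUV priors, which originate in sparse Bayesian learning [3], [4] and reduce the computations to repeated Kalman smoothing. For two levels and a single variable, they proved that type-II estimation has no wrong local maximum: for sufficiently large noise variance $s^2$, it returns the level nearest to the target, provided that this level is unique [1, Theorem 2].

For $M>2$, three empirical findings are reported in [1]; see also [2]. A product of $M$ Gaussians centered at the levels works poorly. A sum of binary variables weighted by powers of two also works poorly. A sum with equal weights works well, but it uses $2(M-1)$ variances and yields only equidistant levels.

These are only three of many possibilities, since NUV factors can be attached to any affine functions of any auxiliary variables. In linear programming, auxiliary variables can shrink a formulation exponentially, and the limits of this effect have been studied since [8]. We ask the corresponding question here: *how small can a discretizing NUV prior without wrong local maxima be?* This question does not seem to have been considered before.

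Our main tool is a structure theorem for products of NUV factors without hyperpriors. For large $s^2$, every nondegenerate prior of this kind inherits the local maxima of a sum of independent one-hot variables with no more variances. The question thus becomes combinatorial. Its solution accounts for all three findings above and extends to the control problem of [1].

One-hot encoding itself is standard; it is combined with $L_1$ minimization in [5]. A different Bayesian approach to finite alphabets, with discrete assignment variables, is given in [6]. Our structure theorem sharpens the concavity argument by which Wipf and Rao [4] showed that sparse Bayesian learning has sparse local optima. We also use the classical relation between discrete local optima and multilinear extensions, cf. [7].

Section II analyzes the one-hot prior in a scalar setting. Section III defines the general class of priors and states the structure theorem. Sections IV and V apply it to $M$-level quantization and to binary control. All proofs are in the appendices.

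## II. The One-Hot NUV Prior

### A. The Prior

Let $a_1<\dots<a_M$ be arbitrary levels, $M\ge2$. We write
$$x=\sum_{i=1}^M a_ir_i,\qquad \sum_{i=1}^M r_i=1,\tag{1}$$
and we use the improper prior $\rho(r,\theta)\triangleq\prod_i\mathcal N(r_i;0,\theta_i)$ with unknown variances $\theta_i$. For $M=2$ and levels $a,b$, this is the prior $\mathcal N(x;a,\sigma_a^2)\mathcal N(x;b,\sigma_b^2)$ of [1], up to a constant factor, with $\sigma_a^2=(b-a)^2\theta_2$ and $\sigma_b^2=(b-a)^2\theta_1$.

Let $t\triangleq\sum_i\theta_i$ and $p_i\triangleq\theta_i/t$. For fixed $\theta$, the prior has total mass $\rho(\theta)\propto\mathcal N(1;0,t)$, and $X$ is Gaussian with
$$\mu_\theta=\sum_ip_ia_i,\qquad \sigma_\theta^2=t\sum_ip_i(a_i-\mu_\theta)^2.\tag{2}$$
Thus $\rho(\theta)$ is maximal on the whole simplex $t=1$. On this simplex, $X$ has the mean and variance of a discrete variable with probabilities $p_i$.

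### B. Type-II Estimation

With the likelihood $\mathcal N(x;\mu,s^2)$, type-II estimation maximizes the *evidence*
$$\rho(\theta)\,\mathcal N(\mu;\mu_\theta,s^2+\sigma_\theta^2)\tag{3}$$
over $\theta\ge0$ with $t>0$, and then returns the posterior mean $\hat x$. We call $\theta$ *stationary* if all partial derivatives of (3) are nonpositive, and zero where $\theta_i>0$.

**Theorem 1.** Let $a<b$ be adjacent levels and $a\le\mu\le b$. For every $s^2>0$, the function (3) has exactly one stationary point, which is its global maximum. Let
$$s^2_{\rm EM}\triangleq\frac{(b-a)\min\{\mu-a,\,b-\mu\}^2}{|a+b-2\mu|}\in[0,\infty].\tag{4}$$
If $s^2\ge s^2_{\rm EM}$, then $\hat x$ is the level nearest to $\mu$. Otherwise,
$$\hat x=\mu+\frac{\omega}{1-\omega}(2\mu-a-b)\in(a,b),\tag{5}$$
where $\omega$ is the only solution in $(0,1)$ of
$$(\mu-a)(b-\mu)\,\omega(1+\omega)=s^2(1-\omega).\tag{6}$$

The proof is given in Appendix A. The threshold (4) is that of [1, Theorem 2] for the two levels $a$ and $b$. The other levels neither raise it nor create further stationary points.

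Expectation maximization (EM) replaces $\theta_i$ by the posterior mean of $R_i^2$. Conditioning first on $X$ gives
$$\theta_i\leftarrow\theta_i+\theta_i^2\left[\Big(\frac1t+\frac{(a_i-\mu_\theta)(\hat x-\mu_\theta)}{\sigma_\theta^2}\Big)^2-\frac1t-\frac{(a_i-\mu_\theta)^2(\sigma_\theta^2-V_X)}{\sigma_\theta^4}\right],$$
where $V_X$ is the posterior variance. The Kalman recursions of [1] can therefore be used unchanged, with a scalar input and $O(M)$ additional operations per time step.

## III. Plain NUV Priors

### A. The Class

Let $\ell_1,\dots,\ell_n$ be real affine functions of $z\in\mathbb R^q$ whose linear parts have rank $q$, and let $x\in\mathbb R^d$ be an affine function of $z$. We call
$$\rho(z,\theta)\triangleq\prod_{i=1}^n\mathcal N(\ell_i(z);0,\theta_i)\tag{7}$$
a *plain NUV prior of size $n$* if it is nondegenerate, i.e., if no $z$ is a zero of more than $q$ of the $\ell_i$. Without this condition, the evidence is unbounded for every target (Appendix B-A). All three $M$-level constructions of [1] are plain.

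The vector $r=(\ell_i(z))_i$ runs through an affine space $\{r:Wr=c\}$, where $W$ has $m=n-q$ independent rows, and we can write $x=g_0+Gr$. Nondegeneracy means that every solution of $Wr=c$ has at least $m$ nonzero entries.

Let $\Theta\triangleq\operatorname{diag}(\theta)$ and $\Sigma\triangleq W\Theta W^{\mathsf T}$. The total mass of (7) is $\rho(\theta)\propto\mathcal N(c;0,\Sigma)$, and $X$ has prior mean and covariance
$$\mu_\theta=g_0+G\Theta W^{\mathsf T}\Sigma^{-1}c,\qquad V_\theta=G(\Theta-\Theta W^{\mathsf T}\Sigma^{-1}W\Theta)G^{\mathsf T}.\tag{8}$$
We use these formulas on $\mathcal D\triangleq\{\theta\ge0:\Sigma\succ0\}$, so that variances may vanish, as in [1].

The likelihood is $\mathcal N(\breve y;Hx,s^2I)$, where $H$ has full column rank throughout. The fitting cost is $f(x)\triangleq\|Hx-\breve y\|^2$, and the evidence is
$$\rho(\theta)\,\mathcal N(\breve y;H\mu_\theta,\Omega),\qquad\Omega\triangleq s^2I+HV_\theta H^{\mathsf T}.\tag{9}$$
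A *type-II estimate* is the posterior mean
$$\hat x=\mu_\theta+V_\theta H^{\mathsf T}\Omega^{-1}(\breve y-H\mu_\theta)\tag{10}$$
at any local maximum of (9) in $\mathcal D$.

### B. Sums of One-Hot Variables

The construction (1) applies to any finite set in $\mathbb R^d$. The *sum prior* of finite nonempty sets $\mathcal A_1,\dots,\mathcal A_J$ writes $X=X_1+\dots+X_J$ with independent one-hot priors on these sets. It is plain and has size $\sum_j|\mathcal A_j|$.

A *selection* is a tuple $(x_1,\dots,x_J)$ with $x_j\in\mathcal A_j$. It is *stable* if every change of a single entry strictly increases $f(x_1+\dots+x_J)$.

For almost every $\breve y$, there are *no ties*, i.e., $f$ is injective on $\mathcal A_1+\dots+\mathcal A_J$. In that case, every selection of minimal cost is stable.

**Lemma 1.** For a sum prior and a target without ties, if $s^2$ is sufficiently large, then every type-II estimate is the sum of a stable selection.

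### C. The General Case

The following theorem shows that no plain prior can avoid the traps of sum priors.

**Theorem 2.** For every plain NUV prior of size $n$, there are finite nonempty sets $\mathcal A_1,\dots,\mathcal A_J\subset\mathbb R^d$, $J\ge1$, with
$$|\mathcal A_1|+\dots+|\mathcal A_J|\le n\tag{11}$$
and the following property. For any $H$ and $\breve y$, and any stable selection with sum $x$, the prior has a type-II estimate $\hat x(s)$ for every sufficiently large $s$ such that $\hat x(s)\to x$ as $s\to\infty$.

For a sum prior, one may take its own sets. If one of the sets has $n\ge2$ points, then the prior is the one-hot prior on that set, up to a rescaling of the variances.

Theorem 2 and Lemma 1 are proved in Appendix B.

## IV. $M$ Levels Need $M$ Variances

We return to the scalar likelihood $\mathcal N(x;\mu,s^2)$. A prior *quantizes* to a given level set if, for almost every $\mu$ and all sufficiently large $s^2$ (depending on $\mu$), every type-II estimate is the level nearest to $\mu$.

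**Theorem 3.**

1. For any $M\ge2$ real levels, the smallest size of a plain NUV prior that quantizes to them is $M$. Up to a rescaling of the variances, only the one-hot prior attains it.
2. A sum prior of two or more sets, each with at least two points, quantizes to some level set if and only if all the sets are arithmetic progressions with the same step.

In consequence, the product $\prod_i\mathcal N(x;a_i,\sigma_i^2)$ does not quantize to its levels for $M\ge3$. It has size $M$, but $q=1$, whereas the one-hot prior has $q=M-1$.

Likewise, a combination $\beta_0+\sum_j\beta_jX_j$ of binarized variables with nonzero weights quantizes if and only if $|\beta_1|=\dots=|\beta_J|$. The equal weights of [1] are thus forced, and no such combination handles nonequidistant levels. For example, in $X_1+2X_2$, the selection with sum 1 is stable for $1/2<\mu<2$.

Allowing a small error does not help. Let the *resolution* of a prior on an interval $I$ be the smallest $E$ such that, for almost every $\mu\in I$,
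$$\limsup_{s\to\infty}\ \sup_{\hat x}|\hat x-\mu|\le E,$$
where the supremum is over all type-II estimates. These estimates need not be discrete.

**Theorem 4.** On an interval of length $L$, the best resolution of a plain NUV prior of size $n\ge2$ is exactly $L/(2n)$.

Theorems 3 and 4 are proved in Appendix C.

## V. Binary Control

### A. The Problem

As in [1], let $x_k=Ax_{k-1}+Bu_k$ and $y_k=Cx_k$ for $k=1,\dots,K$. We seek $u\in\{a,b\}^K$ that minimizes $\sum_k\|y_k-\breve y_k\|^2$.

We assume $CB\ne0$ and a known initial state, whose response is absorbed into $\breve y$. The cost is then $f(u)=\|Hu-\breve y\|^2$, where $H$ is the convolution matrix of $h_i\triangleq CA^iB$ and has full column rank. Let $Q\triangleq H^{\mathsf T}H$. The *coupling graph* joins $k\ne l$ if $Q_{kl}\ne0$.

We admit any plain NUV prior for the whole sequence $U$. It may depend on the system and on $K$, but not on $\breve y$ or $s^2$. It is *binarizing* if, for almost every $\breve y$ and all sufficiently large $s^2$, all type-II estimates lie in $\{a,b\}^K$. Its *loss* is the smallest $\Lambda\in[0,\infty]$ such that, for almost every $\breve y$,
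$$\limsup_{s\to\infty}\ \sup_{\hat u}f(\hat u)\le\min_{u\in\{a,b\}^K}f(u)+\Lambda.\tag{12}$$

### B. Size Versus Loss

**Theorem 5.** Let the connected components of the coupling graph have $K_1,\dots,K_N$ vertices. The smallest size of a binarizing plain NUV prior with zero loss is $2^{K_1}+\dots+2^{K_N}$.

Thus $2^K$ variances are needed even for $y_k=u_k+u_{k-1}$, where the Viterbi algorithm [9] finds the optimum in linear time.

**Theorem 6.** Assume that $A$ has spectral radius less than one, and that $\varphi_\tau\triangleq\sum_{i\ge0}h_i^{\mathsf T}h_{i+\tau}\ne0$ for some $\tau\ge1$ (i.e., the system is not an all-pass). Let $\Lambda(K,\kappa)$ be the infimum of the loss over all binarizing plain NUV priors of size at most $\kappa K$. Then, for all $K\ge1$ and $\kappa\ge2$,
$$\gamma_1\frac{K}{\log_2\kappa}-\gamma_0\ \le\ \Lambda(K,\kappa)\ \le\ \gamma_2\frac{K}{\log_2\kappa},\tag{13}$$
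with positive constants $\gamma_0,\gamma_1,\gamma_2$ that depend only on the system and on $|b-a|$.

Theorems 5 and 6 are proved in Appendix D.

### C. Remarks

1. The upper bound in (13) is achieved by one-hot priors on consecutive blocks of $\lfloor\log_2\kappa\rfloor$ inputs. For $\kappa=2$, this is the prior of [1].
2. The lower bounds concern worst-case targets and the existence of bad local maxima. They do not say which maximum EM finds from a given initialization.
3. Except for Theorem 1, the results concern large $s^2$. This is the regime in which [1] guarantees discrete estimates, and which the outer loop of [2, Section III-F] approaches.
4. Hyperpriors, tied variances, and additional factors with known variance are not covered.

## VI. Conclusion

For large noise variance, auxiliary variables do not shorten plain NUV priors for scalar quantization. Avoiding wrong local maxima takes one variance per level, and the one-hot prior achieves this for arbitrary levels. For binary control under the assumptions of Section V, one-hot priors on blocks are optimal: exactly for zero loss, and up to a constant factor in the loss for long horizons. Whether hyperpriors or tied variances permit smaller priors is left open.

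## Appendix A: Proof of Theorem 1

### A. Derivatives

Let $e\triangleq\mu-\mu_\theta$ and $v\triangleq s^2+\sigma_\theta^2$. Maximizing (3) amounts to minimizing
$$\mathcal L=\log t+1/t+\log v+e^2/v.$$
Since $v\ge s^2$, the sublevel sets of $\mathcal L$ are compact. A global minimum therefore exists, and it is stationary. It remains to identify the stationary points.

From (2), we have $\partial\mu_\theta/\partial\theta_i=(a_i-\mu_\theta)/t$ and $\partial\sigma_\theta^2/\partial\theta_i=(a_i-\mu_\theta)^2$. Hence $\partial\mathcal L/\partial\theta_i=\psi(a_i)$ with
$$\psi(x)\triangleq\frac1t-\frac1{t^2}-\frac{2e}{tv}(x-\mu_\theta)+\chi(x-\mu_\theta)^2,\qquad\chi\triangleq\frac{v-e^2}{v^2}.$$
At a stationary point, $\psi$ is nonnegative at all levels and zero at the *active* ones, where $\theta_i>0$. Since $e$ and $\chi$ cannot both vanish, $\psi$ is not the zero polynomial. Thus one or two levels are active.

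### B. One Active Level

If only $a_i$ is active, then $\mu_\theta=a_i$ and $v=s^2$, and $\psi(a_i)=0$ gives $t=1$. The remaining conditions are
$$1-\frac{e^2}{s^2}\ge\frac{2e}{a_k-a_i}\qquad(k\ne i).$$
They hold if $e=0$. Otherwise, the strongest one comes from the neighbor of $a_i$ on the side of $\mu$, at distance $D$, say. It reads $|e|<D/2$ and $s^2\ge e^2D/(D-2|e|)$.

This stationary point therefore exists exactly if $a_i$ is the nearest level and $s^2\ge s^2_{\rm EM}$. It gives $\hat x=a_i$.

### C. Two Active Levels

Let $a'<b'$ be active, with midpoint $c'$. Then $\psi(x)=\chi(x-a')(x-b')$ with $\chi\ne0$, and $\sigma_\theta^2=t(\mu_\theta-a')(b'-\mu_\theta)$. Comparing values and slopes at $\mu_\theta$ gives
$$1/t=1+\chi\sigma_\theta^2,\qquad e=\chi tv\,(c'-\mu_\theta).$$

Suppose $\chi<0$. Nonnegativity of $\psi$ at the levels forces $a'=a_1$ and $b'=a_M$. Moreover, $t>1$, so
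$$e^2>v>(\mu_\theta-a')(b'-\mu_\theta)\ge\min\{\mu_\theta-a',\,b'-\mu_\theta\}^2.$$
Since $e$ has the sign of $\mu_\theta-c'$, the point $\mu=\mu_\theta+e$ lies outside $[a_1,a_M]$, a contradiction.

Hence $\chi>0$, and $a',b'$ are adjacent. Now $t<1$ and $0<\chi v\le1$, so $\mu$ lies between $\mu_\theta$ and $c'$. It follows that $a'=a<\mu<b=b'$.

With only these two levels active, the evidence is that of the binary prior. Let $d_a\triangleq\mu-a$, $d_b\triangleq b-\mu$, $\alpha\triangleq s^2/(s^2+\sigma_a^2)$, and $\beta\triangleq s^2/(s^2+\sigma_b^2)$. The evidence is proportional to the density, at $(-d_a,d_b)$, of a centered Gaussian vector with variances $s^2/\alpha$ and $s^2/\beta$ and covariance $s^2$. Up to a constant,
$$\mathcal L=\log\frac{1-\alpha\beta}{\alpha\beta}+\frac{\alpha d_a^2+\beta d_b^2+2\alpha\beta d_ad_b}{s^2(1-\alpha\beta)}.$$
Stationarity for fixed $\omega\triangleq\sqrt{\alpha\beta}$ gives $\alpha=\omega d_b/d_a$ and $\beta=\omega d_a/d_b$. Along this curve,
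$$\mathcal L=\log(\omega^{-2}-1)+\frac{2d_ad_b\,\omega}{s^2(1-\omega)},$$
whose derivative vanishes exactly if (6) holds.

Since $\omega(1+\omega)/(1-\omega)$ increases from $0$ to $\infty$ on $(0,1)$, the solution of (6) is unique. The requirement $\alpha,\beta<1$ reads $\omega<\min\{d_a/d_b,\,d_b/d_a\}$, which is equivalent to $s^2<s^2_{\rm EM}$. Finally,
$$\hat x-\mu=\frac{\beta(1-\alpha)d_b-\alpha(1-\beta)d_a}{1-\alpha\beta}=\frac{\omega(d_a-d_b)}{1-\omega},$$
and the bound on $\omega$ gives $a<\hat x<b$.

For every $s^2$, there is thus at most one stationary point, which must be the global minimum of $\mathcal L$. ∎

## Appendix B: Proofs of Theorem 2 and Lemma 1

Let $w_i$ and $g_i$ be the columns of $W$ and $G$, and let $Z\triangleq\{i:w_i=0\}$. Variances with $w_i=0$ and $g_i=0$ affect neither (9) nor (10), and we delete them.

With $\varepsilon\triangleq s^{-2}$ and $e\triangleq\breve y-H\mu_\theta$, maximizing (9) amounts to minimizing $\mathcal L_0+\varepsilon\Phi_\varepsilon$, where
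$$\mathcal L_0\triangleq\log\det\Sigma+c^{\mathsf T}\Sigma^{-1}c,$$
$$\Phi_\varepsilon\triangleq\varepsilon^{-1}\log\det(I+\varepsilon HV_\theta H^{\mathsf T})+e^{\mathsf T}(I+\varepsilon HV_\theta H^{\mathsf T})^{-1}e.$$
The function $\Phi_\varepsilon$ extends smoothly to $\varepsilon=0$, with $\Phi_0=\operatorname{tr}(HV_\theta H^{\mathsf T})+\|e\|^2$. The function $\mathcal L_0$ does not depend on $\theta_i$ for $i\in Z$.

### A. Existence of a Minimum of $\mathcal L_0$

Given $\theta\in\mathcal D$, choose an index set $\mathcal I$ such that $(w_i)_{i\in\mathcal I}$ is a basis of $\mathbb R^m$ and $\prod_{i\in\mathcal I}\theta_i$ is maximal. This product is positive. Let $\Sigma_{\mathcal I}\triangleq\sum_{i\in\mathcal I}\theta_iw_iw_i^{\mathsf T}$, and write $w_k=\sum_{i\in\mathcal I}v_{ik}w_i$.

If $v_{ik}\ne0$, then replacing $i$ by $k$ gives a basis, so $\theta_k\le\theta_i$. By Cauchy–Schwarz, $\theta_kw_kw_k^{\mathsf T}\preceq(\sum_iv_{ik}^2)\Sigma_{\mathcal I}$. Hence $\Sigma_{\mathcal I}\preceq\Sigma\preceq\gamma\Sigma_{\mathcal I}$, with $\gamma$ depending only on $W$. Writing $c=\sum_{i\in\mathcal I}r_iw_i$, we obtain
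$$\mathcal L_0\ge2\log|\det W_{\mathcal I}|+\sum_{i\in\mathcal I}\Big(\log\theta_i+\frac{r_i^2}{\gamma\theta_i}\Big).$$

By nondegeneracy, all these $r_i$ are nonzero. Each summand is therefore bounded below and tends to infinity as $\theta_i\to0$ or $\theta_i\to\infty$. There are finitely many bases, and $\theta_k\le\max_{i\in\mathcal I}\theta_i$ for $k\notin Z$. In the variables outside $Z$, the sublevel sets of $\mathcal L_0$ are thus compact, and the minimum is attained.

We also justify the remark after (7). Suppose that a solution of $Wr=c$ has fewer than $m$ nonzero entries. Set $\theta_i=1$ on its support and let the other variances tend to zero. Then $\det\Sigma\to0$, while $c^{\mathsf T}\Sigma^{-1}c\le\|r\|^2$ and the moments (8) stay bounded. Hence (9) is unbounded.

### B. The Minima Form Products of Simplices

Let $\theta$ minimize $\mathcal L_0$, and let $\xi\triangleq\Sigma^{-1}c$. Call a column $w_i\ne0$ active if $\theta_i>0$. For an active column, $\partial\mathcal L_0/\partial\theta_i=0$ gives
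$$(w_i^{\mathsf T}\xi)^2=w_i^{\mathsf T}\Sigma^{-1}w_i>0.$$

Suppose that $k\ge3$ active columns, say $w_1,\dots,w_k$, are minimally dependent. Then $\sum_{i\le k}\beta_iw_i=0$ with all $\beta_i\ne0$. Replace $\theta_i$ by $\theta_i+\zeta\beta_i/(w_i^{\mathsf T}\xi)$ for $i\le k$, which is feasible for small $|\zeta|$. This changes $\Sigma$ to $\Sigma+\zeta S$, where
$$S\triangleq\sum_{i\le k}\frac{\beta_i}{w_i^{\mathsf T}\xi}\,w_iw_i^{\mathsf T},\qquad S\xi=0.$$
Hence $c^{\mathsf T}(\Sigma+\zeta S)^{-1}c=c^{\mathsf T}\xi$ does not depend on $\zeta$.

However, $S\ne0$: in a basis extending $w_1,\dots,w_{k-1}$, only the term $i=k$ contributes to the entry $(1,2)$, and this contribution is nonzero. Therefore $\log\det(\Sigma+\zeta S)$ is strictly concave in $\zeta$, which contradicts minimality.

Every minimal dependence among active columns is thus a parallel pair. Since the active columns span $\mathbb R^m$, they lie on exactly $m$ independent lines. Write $c=c_1+\dots+c_m$ along these lines. By nondegeneracy, all $c_j\ne0$. Let $I_j$ index all nonzero columns on line $j$, active or not, and write $w_i=\lambda_ic_j$ for $i\in I_j$.

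Now let $\theta\in\mathcal D$ be any point that vanishes outside $Z\cup I_1\cup\dots\cup I_m$, and let $t_j\triangleq\sum_{i\in I_j}\lambda_i^2\theta_i$. Then $\Sigma=\sum_jt_jc_jc_j^{\mathsf T}$, so
$$\mathcal L_0=\text{const}+\sum_j(\log t_j+1/t_j).\tag{14}$$
Our minimizer thus has $t_1=\dots=t_m=1$, and every such point is a minimizer. We call this set of points a *ridge*.

Ridges are closed. Each is determined by its $m$ lines, which can be read off from any of its points. The minimizers of $\mathcal L_0$ therefore form a finite union of disjoint ridges.

### C. Stable Selections Persist

Fix one such ridge $\mathcal R$, and let $\mathcal A_j\triangleq\{g_i/\lambda_i:i\in I_j\}$. For $\theta\in\mathcal R$, let $\tilde X_1,\dots,\tilde X_m$ be independent, where $\tilde X_j$ is obtained by drawing $i\in I_j$ with probability $\lambda_i^2\theta_i$ and returning $g_i/\lambda_i$. Inserting into (8) gives
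$$\mu_\theta=g_0+\sum_j\mathbb E\tilde X_j,\qquad V_\theta=\sum_j\operatorname{Cov}\tilde X_j+\sum_{i\in Z}\theta_ig_ig_i^{\mathsf T}.$$
We absorb $g_0$ into $\mathcal A_1$ and $\tilde X_1$. If $m=0$, we take $\mathcal R=\mathcal D$ and the single set $\{g_0\}$. In both cases, (11) holds, and on $\mathcal R$,
$$\Phi_0=\mathbb E f\Big(\sum_j\tilde X_j\Big)+\sum_{i\in Z}\theta_i\|Hg_i\|^2,\tag{15}$$
where $Hg_i\ne0$ for $i\in Z$.

Let $(x_j)$ be a stable selection with sum $x$, and let $\eta\triangleq\sum_j\Pr(\tilde X_j\ne x_j)$. Let $\mathcal F\subset\mathcal R$ be the nonempty compact set where $\eta=0$ and $\theta_i=0$ for all $i\in Z$.

Exactly one entry differs from the selection with probability $\eta-O(\eta^2)$, and two or more differ with probability $O(\eta^2)$. By stability, the expectation in (15) is at least $f(x)+\delta\eta-O(\eta^2)$ for some $\delta>0$. Hence $\mathcal F$ has a compact neighborhood $\mathcal U$ in $\mathcal D$ that meets no other ridge, and such that the minimizers of $\Phi_0$ on $\mathcal U\cap\mathcal R$ are exactly the points of $\mathcal F$.

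Let $\theta^\varepsilon$ minimize $\mathcal L_0+\varepsilon\Phi_\varepsilon$ on $\mathcal U$, and fix $\theta^0\in\mathcal F$. Then
$$0\le\mathcal L_0(\theta^\varepsilon)-\mathcal L_0(\theta^0)\le\varepsilon\big(\Phi_\varepsilon(\theta^0)-\Phi_\varepsilon(\theta^\varepsilon)\big).$$
As $\varepsilon\to0$, every limit point of $\theta^\varepsilon$ therefore lies in $\mathcal U\cap\mathcal R$ and satisfies $\Phi_0\le\Phi_0(\theta^0)$, so it lies in $\mathcal F$. For small $\varepsilon$, the point $\theta^\varepsilon$ is thus interior to $\mathcal U$ relative to $\mathcal D$, and it is a local maximum of (9). Since $\mu_\theta=x$ on $\mathcal F$, its estimate (10) tends to $x$.

A sum prior has only one ridge, which gives back its own sets. If some $\mathcal A_j$ has $n\ge2$ points, then all columns of $W$ are nonzero and lie on one line. Then $m=1$, and the variables $\lambda_ir_i$ satisfy (1). This proves Theorem 2. ∎

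### D. Proof of Lemma 1

Write the variances of $X_j$ as $t_jp_j$, where $p_j$ is a probability vector on $\mathcal A_j$. Then (14) holds on all of $\mathcal D$, and $\Omega=s^2I+\sum_jt_jS_j$. Here $S_j\succeq0$ and $e$ are bounded functions of $p=(p_1,\dots,p_J)$ alone.

At a local maximum of (9), differentiation in $t_j$ gives
$$1-1/t_j=t_je^{\mathsf T}\Omega^{-1}S_j\Omega^{-1}e-t_j\operatorname{tr}(\Omega^{-1}S_j).$$
Since $t_jS_j\preceq\Omega$ and $s^2I\preceq\Omega$, we obtain
$$-\varepsilon t_j\operatorname{tr}S_j\le1-1/t_j\le\varepsilon\|e\|^2.$$
Hence $t_j\to1$ as $\varepsilon\to0$, uniformly over all local maxima.

If the lemma is false, there is a sequence of local maxima with $\varepsilon\to0$ that all violate it. Passing to a subsequence, we may assume that $p$ stays in the relative interior of one face of the product of simplices and converges to some $p^*$.

For fixed $t$, the point $p$ is a local minimum of $\Phi_\varepsilon(t,\cdot)$. These functions converge, with their first two derivatives, to $F(p)\triangleq\mathbb Ef(\sum_j\tilde X_j)$. Along the face, $F$ thus has zero gradient and a positive semidefinite Hessian at $p^*$.

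But $F$ has degree at most two and is affine in each $p_j$. This Hessian therefore has zero diagonal blocks, so it vanishes, and $F$ is constant on the face. Since there are no ties, the face is a single vertex, i.e., a selection.

The first-order conditions at this vertex pass to the limit and show that no single change lowers $f$. Without ties, the selection is stable. At a vertex, $V_\theta=0$, so $\hat x$ is the sum of this selection, a contradiction. ∎

## Appendix C: Proofs of Theorems 3 and 4

### A. Theorem 3

For a single set, only the nearest level is stable. For progressions with common step $D$, a stable selection with sum $x<\mu-D/2$ has all entries maximal, so $x$ is the top level. The case $x>\mu+D/2$ is symmetric. By Lemma 1, both kinds of priors quantize.

Conversely, let a plain prior quantize to $\mathcal A$, and take the sets of Theorem 2. For almost every $\mu$, the sum of every stable selection is then the nearest level. Every selection is stable for $\mu$ near its own sum, so all sums are levels. A stable selection exists for almost every $\mu$, so all levels are sums. Thus $\mathcal A=\sum_j\mathcal A_j$.

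If only one set has more than one point, it has $M$ points. Then $n\ge M$, and if $n=M$, the prior is one-hot by Theorem 2.

Otherwise, consider the gaps between consecutive points of each set. Suppose that $\mathcal A_j$ has a gap of length $D$ and that another set $\mathcal A_k$ has a shorter gap. Form a selection as follows:

- $x_j$ is the lower end of the gap of length $D$;
- $x_k$ is the upper end of the highest gap of $\mathcal A_k$ that is shorter than $D$, with length $D'$, say;
- all other entries are maximal.

Let $x$ be the sum. No entry can be raised by less than $D$, so the selection is stable for $x\le\mu<x+D/2$. But $x+D-D'$ is a level, and it is nearer than $x$ for $\mu>x+(D-D')/2$. This is a contradiction on an interval of positive length.

Hence all gaps in all sets are equal, which proves the second statement. It also gives $M-1=\sum_j(|\mathcal A_j|-1)\le n-2$, so $n>M$ in this case. ∎

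### B. Theorem 4

Divide $I$ into $n$ equal cells. By Lemma 1, the one-hot prior on their midpoints has resolution $L/(2n)$.

Conversely, let $E$ exceed the resolution of a given prior, and take the sets of Theorem 2. For almost every $\mu\in I$, every stable selection has its sum at distance less than $E$ from $\mu$. Fix such a $\mu_0$ without ties, and a selection that is stable for it.

Raise each entry to the next point of its set for as long as the next gap is at most $2E$. Let $x^+$ be the resulting sum. The new selection is stable for $x^+\le\mu<x^++E+\delta$, for some $\delta>0$. The interval $(x^++E,\,x^++E+\delta)$ therefore cannot meet the interior of $I$. Since $x^++E>\mu_0$, we have $x^++E\ge\sup I$.

Lowering the original entries in the same way gives a sum $x^-$ with $x^--E\le\inf I$. Hence
$$L\le x^+-x^-+2E\le2E\sum_j(|\mathcal A_j|-1)+2E\le2En.$$
Letting $E$ decrease to the resolution completes the proof. ∎

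## Appendix D: Proofs of Theorems 5 and 6

Let $D\triangleq|b-a|$. For binary $u$, let $d_k=\pm D$ be the change that flips $u_k$, and let $\Delta_k$ be the resulting change of $f$. Flipping a set $T$ changes $f$ by
$$\sum_{k\in T}\Big(\Delta_k+\sum_{l\in T\setminus\{k\}}d_kd_lQ_{kl}\Big).\tag{16}$$
Since $H$ has full column rank, the affine map $\breve y\mapsto(\Delta_1,\dots,\Delta_K)$ is onto. Prescribing open intervals for the $\Delta_k$ therefore defines a nonempty open set of targets.

### A. Block Priors

Given a partition of $\{1,\dots,K\}$, use a one-hot prior on $\{a,b\}^{\mathcal B}$ for each block $\mathcal B$. We call a pair of indices *split* if they lie in different blocks.

By Lemma 1, this prior is binarizing. For almost every target and large $s^2$, no estimate can be improved by a change within one block. Apply (16) to the set where an estimate differs from an optimal input, and group the terms by blocks. This shows that the loss is at most
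$$2D^2\sum_{k<l\ \text{split}}|Q_{kl}|.\tag{17}$$

### B. Reduction to Blocks

Let a binarizing plain prior of size $n$ have finite loss, and take the sets of Theorem 2. A selection with sum $x$ is stable for all targets near $Hx$. Thus $x$ is a limit of binary estimates, and is itself binary.

Suppose that some binary $u$ is not a sum. Making all $\Delta_k$ at $u$ large makes every other binary input worse than $u$ by any prescribed amount. A stable selection exists for almost every such target, so the loss would be infinite. Hence $\sum_j\mathcal A_j=\{a,b\}^K$.

A coordinate that varies in two of the sets takes at least three values in their sum. Each coordinate thus varies in exactly one set. This defines a partition into nonempty blocks $\mathcal B_1,\dots,\mathcal B_{N'}$ with
$$\sum_{j=1}^{N'}2^{|\mathcal B_j|}\le n.\tag{18}$$
A binary input is stable exactly if every change within one block increases $f$.

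### C. Constructing a Trap

**Lemma 2.** In the setting of Appendix D-B, consider $P\ge1$ disjoint split pairs, each with $|Q_{kl}|\ge\delta>0$. Assume that, for each index $k$ in a pair, the sum of $|Q_{kl}|$ over all indices $l$ of the other pairs is at most $\delta/6$. Then the loss is at least $PD^2\delta$.

*Proof.* Choose $u$ such that $d_kd_lQ_{kl}<0$ in each pair, and let $\eta\triangleq D^2\delta/6$. Prescribe $\eta<\Delta_k<2\eta$ for the paired indices and $\Delta_k>D^2\sum_{i,l}|Q_{il}|$ for all others.

If $T$ contains an unpaired index, then (16) is positive. If $T$ is a nonempty set of paired indices within one block, it contains no complete pair, so every summand of (16) is positive. Thus $u$ is stable.

Flipping all $2P$ paired indices changes $f$ by at most $2P(3\eta-D^2\delta)=-PD^2\delta$. This holds on an open set of targets, and Theorem 2 provides estimates that tend to $u$. ∎

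### D. Theorem 5

By (17), the block prior on the connected components has zero loss. Conversely, zero loss and Lemma 2 with $P=1$ imply that no edge of the coupling graph is split. Every block is then a union of components. Since $2^{i+j}\ge2^i+2^j$ for $i,j\ge1$, the claim follows from (18). ∎

### E. Theorem 6

Let $\bar\varphi_j\triangleq\sum_{i\ge0}\|h_i\|\,\|h_{i+j}\|$, which decays exponentially in $j$. For $l=k+j$, we have
$$Q_{kl}=\sum_{i=0}^{K-l}h_i^{\mathsf T}h_{i+j},\qquad|Q_{kl}|\le\bar\varphi_j.$$

For the upper bound, use consecutive blocks of length $\ell=\lfloor\log_2\kappa\rfloor\ge\frac12\log_2\kappa$, the last one possibly shorter. The size is at most $\kappa K$. There are at most $K/\ell$ block boundaries, each straddled by at most $j$ pairs at distance $j$. By (17), the loss is at most $2D^2(K/\ell)\sum_jj\bar\varphi_j$.

For the lower bound, we may assume that the loss is finite. Let $\bar\ell\triangleq K/N'$. By (18) and convexity, $2^{\bar\ell}/\bar\ell\le\kappa$. Since $x\le2^{2x/3}$ for all $x>0$, this gives $\bar\ell\le3\log_2\kappa$.

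Choose an integer $\nu\ge1$, independent of $K$, such that
$$2\sum_{j\ge\nu}\bar\varphi_j\le\frac{|\varphi_\tau|}{12},\qquad |Q_{k,k+\tau}|\ge\frac{|\varphi_\tau|}{2}\quad\text{for }k+\tau\le K-\nu.$$
The graph with edges $\{k,k+\tau\}$ has at most $\tau$ components, and removing its split edges leaves at least $N'$ components. Hence at least $N'-\tau$ of these edges are split.

Discard those with $k+\tau>K-\nu$, of which there are at most $\nu$. Of the rest, keep every $(\tau+\nu)$-th in increasing order, beginning with the first. This leaves $P\ge N'/(\tau+\nu)-1$ disjoint split pairs, and indices of different pairs are at least $\nu$ apart. By Lemma 2 with $\delta=|\varphi_\tau|/2$ (or trivially, if $P=0$), the loss is at least
$$\frac{D^2|\varphi_\tau|}{2}\Big(\frac{K}{3(\tau+\nu)\log_2\kappa}-1\Big),$$
which is the lower bound in (13). ∎
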